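# Output-Sensitive Parallel Algorithms for Acyclic Joins: Beyond the Square-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Yi showed that $p$ servers in the massively parallel computation (MPC) model can compute any acyclic join in $O(1)$ rounds with load $O(\frac{\mathrm{IN}}{p}+\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p})$. They left open the optimal load for $\mathrm{OUT}>p\cdot\mathrm{IN}$. We study this question for $\alpha$-acyclic joins, whose join keys may overlap arbitrarily. As in their work, the query has constant size and $\mathrm{IN}\ge p^{1+\epsilon}$.

First, we give a deterministic algorithm for every acyclic join with load
$$O\Big(\tfrac{\mathrm{IN}}{p}+\sqrt{\tfrac{\mathrm{OUT}}{p}}+\mathrm{IN}\cdot\big(\tfrac{\mathrm{OUT}}{p^{j}\,\mathrm{IN}}\big)^{1/a_j}\Big)\qquad\text{for any } j\ge 1,$$
where the integers $a_j$ are read off a join tree. The cases $j=1,2$ give the Yannakakis and Hu–Yi bounds. Larger $j$ can be polynomially better than both these and the worst-case optimal bound. Second, for all joins with a join tree of depth one, we determine the optimal load of constant-round tuple-based algorithms at every output size, up to polylogarithmic factors and allowing randomization. Third, we show that no such effective characterization exists at depth two. There it is undecidable whether these algorithms can beat the worst-case bound polynomially at a given output size.

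## 1 Introduction

We describe a join by a hypergraph $\mathcal Q=(\mathcal V,\mathcal E)$, with a vertex for each attribute and a hyperedge for each of its $m\ge2$ relations. An instance $\mathcal R$ supplies a set of tuples $R(e)$ for every $e\in\mathcal E$. A *result* is a choice of one tuple per relation that agrees on shared attributes. The instance has $\mathrm{IN}$ tuples and $\mathrm{OUT}$ results, and a tuple that occurs in no result is *dangling*. The query is fixed, so hidden constants may depend on it.

### 1.1 The model of computation

We use the MPC model as set up in [10]. The input is spread evenly over $p$ servers, which communicate for $O(1)$ rounds. The *load* is the largest number of words that a server receives in a round, and is counted as at least $\mathrm{IN}/p$. We assume $\mathrm{IN}\ge p^{1+\epsilon}$ for a constant $\epsilon>0$.

All algorithms are *tuple-based*: a server may emit a result only after it has seen all $m$ of its tuples. Our lower bounds count only the tuples a server sees, so they hold for randomized algorithms too. The notation $\tilde O$ hides factors polylogarithmic in $\mathrm{IN}$, and randomized bounds hold with probability $1-1/\mathrm{IN}$.

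### 1.2 Output optimality

Given $\mathcal Q$ and $p$, consider all instances with at most $\mathrm{IN}$ tuples and at most $\mathrm{OUT}$ results. An algorithm is *output-optimal* if its worst load on this class is asymptotically the least possible. This is a stronger demand than worst-case optimality, which ignores $\mathrm{OUT}$.

### 1.3 Join algorithms in the MPC model

The Yannakakis algorithm [14] has load $O(\frac{\mathrm{IN}+\mathrm{OUT}}{p})$ on acyclic joins (see [10]). The main theorem of Hu and Yi [10] lowers this to
$$O\Big(\frac{\mathrm{IN}}{p}+\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p}\Big).\tag{1}$$
They prove that (1) is optimal up to a logarithmic factor when $\mathrm{OUT}\le p\cdot\mathrm{IN}$ and the join is not r-hierarchical. For r-hierarchical joins they give an instance-optimal algorithm.

Hu [7] later obtained the worst-case optimal load $O(\mathrm{IN}/p^{1/\rho})$ for all acyclic joins, where $\rho$ is the edge cover number; see also [8, 13]. To our knowledge, the smaller of this and (1) is the best published bound for general acyclic joins in terms of $\mathrm{IN}$, $\mathrm{OUT}$ and $p$. Note that (1) is trivial once $\mathrm{OUT}\ge p^2\,\mathrm{IN}$, while the worst-case bound is weak when $\rho$ is large.

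### 1.4 Classification of acyclic joins

**Acyclic joins.** A *join tree* $\mathcal T$ is a tree on $\mathcal E$ in which the nodes containing any given attribute are connected. A join is ($\alpha$-)*acyclic* if it has one. We call the edges of $\mathcal T$ *links*. The *key* of the link between $e$ and $e'$ is $e\cap e'$.

**Hierarchical joins.** Here, for any two attributes, the sets of relations containing them are nested or disjoint.

**Star joins.** These have a rooted join tree of depth one. The root is the *center* and the other nodes are *satellites*. The keys may form any hypergraph on the attributes of the center, including a cyclic one. The line-3 join solved in [10] is the simplest non-r-hierarchical example.

**Depth-two joins.** These have a rooted join tree of depth at most two.

### 1.5 Our results

| Joins | Result | Where |
|---|---|---|
| acyclic | load $O(\mathrm{IN}/p+\sqrt{\mathrm{OUT}/p}+L_j)$ for every $j$, deterministic | Theorem 3 |
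| star | optimal load $\tilde\Theta(L_{\rm star})$ for every $\mathrm{OUT}$, randomized | Theorems 1, 2 |
| depth two | whether the worst-case exponent is optimal at a given $\mathrm{OUT}$ is undecidable | Theorem 4 |

*Table 1: Results for constant-round tuple-based algorithms with $\mathrm{IN}\ge p^{1+\epsilon}$.*

**All acyclic joins.** Fix a join tree. Let $\gamma(a)$ be the least number such that, in every subtree with at least one link and at most $a$ leaves, some set of at most $\gamma(a)$ links touches all nodes. Put
$$a_1=1,\quad a_2=2,\quad a_{j+1}=a_j+\gamma(a_j)\ \ (j\ge2),\qquad L_j=\mathrm{IN}\cdot\Big(\frac{\mathrm{OUT}}{p^j\,\mathrm{IN}}\Big)^{1/a_j}.\tag{2}$$
Then $L_1=\mathrm{OUT}/p$ and $L_2=\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/p$. Since $\sqrt{\mathrm{OUT}/p}\le L_2$, our bound with the best $j$ is never worse than (1).

If a longest path of the tree has $2k-1$ or $2k$ nodes, then $a_3=k+2$. Suppose $2\le k<\rho$ and $\mathrm{IN}\ge p^3$. Then $j=3$ already beats both earlier bounds polynomially at $\mathrm{OUT}=p^{x}\,\mathrm{IN}$, for every constant $x$ in the nonempty range
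$$2-\tfrac2k<x<3-\tfrac{k+2}{\rho}.$$

**Star joins.** We give an explicit formula $L_{\rm star}$, with an algorithm and a lower bound that match it. For example, take the center $(A_1,\dots,A_5)$ and five satellites $(A_i,A_{i+1},Y_i)$, with indices modulo 5. For $\mathrm{IN}\le\mathrm{OUT}\le\mathrm{IN}^2/p$, the optimal load is
$$\tilde\Theta\Big(\max_{c\in\{2,3\}}\min\Big\{\frac{\mathrm{IN}}{p^{1/c}},\ \frac{\mathrm{IN}}{p}\Big(\frac{\mathrm{OUT}}{\mathrm{IN}}\Big)^{1/c}\Big\}\Big).$$
At $\mathrm{OUT}=p^2\,\mathrm{IN}$ with $\mathrm{IN}\ge p^3$, this is $\tilde\Theta(\mathrm{IN}/p^{1/3})$. The earlier bounds give $\mathrm{IN}$ and $\mathrm{IN}/p^{1/5}$.

**Depth-two joins.** One might hope to finish the problem with a similar formula for all acyclic joins. We rule this out by a reduction from membership in the closed entropic cone, which Yashfe [15] proved undecidable.

### 1.6 Other related results

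The star algorithm builds on HyperCube [2, 3]. Maximizing a packing number over sets of attributes goes back to Koutris, Beame and Suciu [12]. Raising shares along successive vertex covers is the method that Frisk, Fan and Koutris [6] use for worst-case bounds. Our addition is the analysis in terms of $\mathrm{OUT}$. Both of our lower bounds extend the random line-3 instance of [10] and reuse its exchange argument.

Output-sensitive MPC algorithms for queries with aggregation appear in [11]. Non-Shannon inequalities are known to affect join size bounds under degree constraints [1], and output-sensitive sequential bounds for acyclic queries with projections [17]. Theorem 4 needs neither degree constraints nor projections.

## 2 MPC Primitives

The following tools are deterministic and take $O(1)$ rounds [9, 10].

**Linear-load operations.** Sorting, prefix sums, numbering the items of each key, sum-by-key and predecessor search have load $O(M/p)$ on at most $M$ items, for $M\ge\mathrm{IN}$. Prefix sums followed by predecessor search let us make a prescribed number of numbered copies of each item, if there are at most $M$ copies in all. Passes over a join tree remove dangling tuples and count results, in total or per key value, with linear load.

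**Binary joins** have load $O(\mathrm{IN}/p+\sqrt{\mathrm{OUT}/p})$.

**Hierarchical joins** have, by [10, Theorem 3], load
$$O\Big(\frac{\mathrm{IN}}p+\max_{\emptyset\ne S\subseteq\mathcal E}\Big(\frac{|\Join_{e\in S}R(e)|}{p}\Big)^{1/|S|}\Big).\tag{3}$$

We may use $O(p)$ servers, since $p$ servers can simulate them. We need two further tools.

**Weighting the results.** Let $\mu$ be a distribution on the results. For a result $\omega$ and $X\subseteq\mathcal V$, let $h_\omega(X)$ be $-\log_2$ of the probability of agreeing with $\omega$ on $X$. It is monotone in $X$ and depends only on the values of $\omega$ on $X$. As arguments of $h_\omega$, a link stands for its key and a subtree for its attributes. Adding up probabilities gives the following rule.

> **Counting rule.** For $X\subseteq Y$, an $X$-value with $h(X)\ge a$ extends to at most $2^{a'-a}$ $Y$-values with $h(Y)\le a'$.

**Lemma 1.** *Take a nonempty instance of an acyclic join with no dangling tuples, at most $\mathrm{IN}$ tuples and at most $\mathrm{OUT}$ results. There is a distribution $\mu$ under which the two sides of each link are independent given its key, and such that for every result $\omega$, node $e$ and subtree $A$,*
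$$h_\omega(e)\le\log\mathrm{IN}+2m,\qquad h_\omega(\mathcal V)\le\log\mathrm{OUT}+2m,\tag{4}$$
$$h_\omega(A)=\sum_{\text{nodes }e\text{ of }A}h_\omega(e)-\sum_{\text{links }s\text{ of }A}h_\omega(s).\tag{5}$$
*Every tuple can be labeled with the probabilities of all its projections in $O(1)$ rounds with linear load.*

*Proof.* Root the tree. Split each relation into *groups* by the value of the key to its parent; the root relation is a single group. For each non-root group, choose one parent tuple that joins with it as its *owner*. Define bottom-up
$$c(t)=\prod_{\text{child groups }G\text{ joining }t}c(G),\qquad \sigma(t)=1+\sum_{G\text{ owned by }t}\sigma(G),$$
where $c(G)$ and $\sigma(G)$ are sums over the tuples of $G$. For the root group, $c$ counts all results and $\sigma$ counts all tuples.

The numbers $\frac12\big(\frac{c(t)}{c(G)}+\frac{\sigma(t)}{\sigma(G)}\big)$ form a distribution on $G$, and each is at least $1/(2\,\mathrm{IN})$. Round them down to multiples of $2^{-\lceil\log(4\,\mathrm{IN})\rceil}$ and give the lost mass to one tuple. The new distribution satisfies $\nu(t)\ge\frac14\max\{\frac{c(t)}{c(G)},\frac{\sigma(t)}{\sigma(G)}\}$.

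To sample from $\mu$, draw a root tuple by $\nu$. Then, going down, draw each tuple independently by $\nu$ from the group that joins with its parent's tuple. This gives the conditional independence, and (5) follows by removing the leaves of $A$ one at a time.

Along a result, the ratios $c(t)/c(G)$ telescope, so $\mu(\omega)\ge4^{-m}/\mathrm{OUT}$. A group $G$ is reached whenever its owner is drawn, and the owner has $\sigma\ge\sigma(G)$. By induction, a tuple on the $i$-th level has probability at least $4^{-i}\sigma(t)/\mathrm{IN}$. This proves (4).

All numbers fit in $O(1)$ words, and they are computed by one pass up and one pass down the tree. ∎

**Hashing.** Give each attribute $x$ of a set $Y$ an integer *share* $p_x$ and an independent random hash function into $[p_x]$. A tuple falls in the *cell* named by its hash values. The next lemma is a form of the HyperCube analysis of [3].

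**Lemma 2.** *Let $F$ be a set of tuples, and let $\deg(X)$ be the largest number of them that agree on $X$. Suppose $|F|$ and the number of cells are $\mathrm{IN}^{O(1)}$. For any constant $c$, with probability $1-\mathrm{IN}^{-c}$ every cell receives $\tilde O(D)$ tuples, where*
$$D=\max_{X\subseteq Y}\ \deg(X)\Big/\prod_{x\in Y\setminus X}p_x.$$

*Proof.* Let $Z$ count the tuples in a fixed cell, and expand $\mathbb E Z^r$ over sequences of $r$ tuples. Given the earlier tuples, let $X$ be the set of attributes on which the next tuple repeats an earlier value. At most $r^{|X|}\deg(X)$ tuples have this $X$. Each falls in the cell with conditional probability $\prod_{x\in Y\setminus X}1/p_x$. Hence $\mathbb EZ^r\le((1+r)^{|Y|}D)^r$. Apply Markov's inequality with $r=\Theta(\log\mathrm{IN})$, and take a union bound over the cells. ∎

Only $O(\log \mathrm{IN})$-wise independence is used, so the hash functions can be broadcast.

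## 3 Star Joins

Let $e_0$ be the center. A satellite contained in $e_0$ can be attached to the center with linear load, so we set such satellites aside. Call the others $e_1,\dots,e_k$, with keys $S_i=e_i\cap e_0$. Then $\rho=k$ if these keys cover $e_0$, and $\rho=k+1$ otherwise.

For $U\subseteq e_0$ and a nonempty set $I$ of satellites whose keys meet $U$, let $\tau^*(I,U)\ge1$ be the fractional vertex cover number of $\{S_i\cap U:i\in I\}$. The *triples* $(b,c,\tau)$ of the join are:

- $(b,1,1)$ for $1\le b\le\rho$;
- $(|J|+1,\,|I|,\,\tau^*(I,U))$ for all such $U$ and $I$, and every set $J$ of satellites whose keys avoid $U$.

Define
$$L(b,c,\tau)=\min\Big\{\frac{\mathrm{IN}}{p^{1/(b-1+\tau)}},\ \Big(\frac{\mathrm{OUT}}p\Big)^{1/b},\ \frac{\mathrm{IN}}{p^{1/b}}\Big(\frac{\mathrm{OUT}}{\mathrm{IN}^b}\Big)^{1/(bc)}\Big\},$$
$$L_{\rm star}=\frac{\mathrm{IN}}p+\max_{\text{triples}}L(b,c,\tau).$$
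This quantity is monotone in $\mathrm{IN}$ and $\mathrm{OUT}$, and changes by at most a constant factor when they do. For the line-3 join, the triple $(1,2,2)$ gives the bound of [10].

### 3.1 Algorithm

Remove the dangling tuples, stop if nothing is left, and apply Lemma 1. Put $n=\log\mathrm{IN}+2m$ and $o=\log\mathrm{OUT}+2m$. Let $L$ be $L_{\rm star}$ evaluated at the sizes $2^n$ and $2^o$. Write $\ell=\log L$, $d=n-\ell$ and $P=\log p$. We may assume $d>0$, since otherwise one server can take the whole input.

By the choice of $L$, every triple satisfies at least one of
$$\text{(a) } P\ge(b-1+\tau)d,\qquad\text{(b) } o\le P+b\ell,\qquad\text{(c) } o\le bn+c(P-bd).$$
When $c=1$, conditions (b) and (c) are the same.

**Step (1): Classifying the center.** For a center tuple, let $h(X)$ be its value of $h_\omega(X)$ rounded down, for each $X\subseteq e_0$. Let $w_i$ be the logarithm, rounded down, of the number of tuples of $R(e_i)$ that join with it. Extend the center tuple by the least likely joining tuple of each satellite. Applying (4) and (5) to this result gives
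$$h(e_0)\le n,\qquad h(S_i)+w_i\le n,\qquad h(e_0)+\sum_i w_i\le o.\tag{6}$$
Center tuples with the same $(h,w)$ form a *class*. There are $\tilde O(1)$ classes. We process all of them in the same rounds, each on all the servers, so fix one.

**Step (2): Choosing the shares.** For $v\in\mathbb R_{\ge0}^{e_0}$, write $v(X)=\sum_{x\in X}v_x$. Call $v$ *admissible* if $v(X)\le h(X)$ for all $X\subseteq e_0$. An attribute is *frozen* if it lies in a set $X$ with $v(X)=h(X)$. Let $J$ be the set of satellites with $w_j\ge\ell$. Put $S_0=e_0$ and $w_0=0$.

**Lemma 3.** *There is an admissible $v$ with $v(e_0)+\sum_{j\in J}(w_j-\ell)\le P$ such that, for each $0\le i\le k$, one of the following holds:*

1. *every attribute of $S_i$ is frozen;*
2. *$i\notin J$, and $h(Y)-v(Y)+w_i\le\ell$ for some $Y\in\{S_i,e_0\}$.*

*Proof.* We start at $v=0$ and raise only unfrozen attributes, continuously. This keeps $v$ admissible, and frozen attributes stay frozen.

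*Phase 1.* Let $B=\bigcup_{j\in J}S_j$. Raise attributes of $B$ until all of them are frozen. Put
$$c_0=v(B)+\sum_{j\in J}(w_j-\ell),\qquad h_0=h(e_0)-v(B)\in[0,n],\qquad P'=P-c_0.$$
Since $v(B)\le\sum_{j\in J}h(S_j)$, the inequalities (6) give
$$c_0\le|J|d,\qquad o\ge c_0+|J|\ell+h_0+\sum_{i\notin J}w_i.\tag{7}$$
We have $P'\ge0$. This is clear if $J=\emptyset$. Otherwise it follows from (7) and either (a) or (b) for the triple $(|J|,1,1)$. If $B=e_0$, we are done.

Otherwise $b:=|J|+1\le\rho$, so $(b,1,1)$ is a triple. If it satisfies (a), then $P'\ge d$. If it satisfies (b), then (7) gives $c_0+h_0\le P+\ell$. In both cases
$$h_0-P'\le\ell.\tag{8}$$

Let $I$ be the set of satellites $i\notin J$ with $h_0-P'+w_i>\ell$. For $U\subseteq e_0\setminus B$, let $I_U$ consist of those whose keys meet $U$. We claim that
$$\tau^*(I_U,U)\cdot d\le P'\quad\text{whenever }I_U\ne\emptyset.\tag{9}$$
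Indeed, suppose $I\neq\emptyset$. Using one member of $I$ in (7) gives $o>P+b\ell$, so (b) fails for this $b$. The triple $(b,1,1)$ therefore satisfies (a), that is, $P\ge bd$. Using all of $I$ in (7) gives
$$o>|J|\ell+(c_0+h_0)+|I|\big(\ell+P-(c_0+h_0)\big)\ge bn+|I|(P-bd),$$
because the middle expression is nonincreasing in $c_0+h_0\le|J|d+n$. So (c) fails for every $c\le|I|$. The triple $(b,|I_U|,\tau^*(I_U,U))$ must then satisfy (a), and with $c_0\le|J|d$ this is (9).

*Phase 2.* Let time run from $0$ to $d$, and let $U$ be the current set of unfrozen attributes. Raise them at the rates given by a minimum fractional vertex cover of $\{S_i\cap U:i\in I_U\}$. Recompute the rates whenever $U$ shrinks, and stop early if $I_U=\emptyset$.

By (9), the total increase is at most $P'$. At the end, each $i\in I$ either has its whole key frozen or has $v(S_i)\ge d$. In the latter case, (6) gives alternative 2 with $Y=S_i$.

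*Phase 3.* Raise unfrozen attributes until all are frozen or $v(e_0)=v(B)+P'$. In the first case alternative 1 holds for every $i$. In the second, $h(e_0)-v(e_0)=h_0-P'$. Then alternative 2 holds with $Y=e_0$ for all $i\notin I\cup J$, by the definition of $I$ and by (8). ∎

**Step (3): Distributing the tuples.** Hash the class with shares $\lceil2^{v_x}\rceil$. For $j\in J$, split the tuples of each key value evenly into $\lceil2^{w_j-\ell}\rceil$ numbered parts, each of size $O(L)$. Use one server for each combination of a cell and a part number for every $j\in J$. By Lemma 3, this takes $O(p)$ servers.

A server receives the center tuples of its cell and the satellite tuples that join with them, restricted to its own parts for $j\in J$. Every result of the class then appears on exactly one server.

To bound the load, apply Lemma 2 to the projection of the class on a set $Y\subseteq e_0$. The counting rule and admissibility give $\deg(X)\le2^{h(Y)+1-v(X)}$. Hence a cell contains $\tilde O(2^{h(Y)-v(Y)})$ distinct $Y$-values. In particular, a frozen attribute takes $\tilde O(1)$ values in each cell.

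- Under alternative 1, a cell has $\tilde O(1)$ values of $S_i$, and each brings $O(L)$ tuples of $R(e_i)$.
- Under alternative 2, a cell has $\tilde O(L/2^{w_i})$ values of $S_i$, and each brings fewer than $2^{w_i+1}$ tuples.

To route a satellite, list the distinct pairs (cell, key value) that occur in the class, and join this list with the satellite. The list has at most $\mathrm{IN}$ entries. Each output of this binary join is sent to at least one server, so there are $\tilde O(pL)$ outputs, and the join has load $\tilde O(L)$. We have proved the following.

**Theorem 1.** *For $\mathrm{IN}\ge p^{1+\epsilon}$, a randomized algorithm computes any star join in $O(1)$ rounds with load $\tilde O(L_{\rm star})$.*

### 3.2 Lower bound

**Theorem 2.** *For every star join, $\mathrm{IN}\ge p^{1+\epsilon}$ and $\mathrm{OUT}\ge1$, there is an instance with $O(\mathrm{IN})$ tuples and $O(\mathrm{OUT})$ results on which every $O(1)$-round tuple-based algorithm has load $\Omega(L_{\rm star}/\log\mathrm{IN})$.*

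*Proof.* The term $\mathrm{IN}/p$ holds by convention. Fix a triple, and write $L_0=L(b,c,\tau)$ and $N=\mathrm{IN}$. We may assume that $N$ is large.

*Case 1: $L_0\le N/p^{1/b}$.* This includes all triples $(b,1,1)$. Since $b\le\rho$, there are $b$ attributes of which no two share a relation. Give each $K=\lfloor\min\{N,\mathrm{OUT}^{1/b}\}\rfloor$ values, give all other attributes one value, and let every relation be the product of its domains. There are $K^b$ results. A server that sees $\Lambda$ tuples emits at most $\Lambda^b$ of them, so the load is $\Omega(K/p^{1/b})=\Omega(L_0)$.

*Case 2: $L_0>N/p^{1/b}$.* Let the triple come from $(J,I,U)$. Put $q=N/L_0\ge1$, $W=p/q^b>1$ and $K=N/W\ge q$. The first and third terms in the definition of $L_0$ give
$$W\le q^{\tau-1},\qquad N^bW^c\le\mathrm{OUT}.$$
In particular, $K^\tau\ge KW=N$.

Take an optimal fractional vertex cover $v$ and an optimal fractional edge packing $u$ of $\{S_i\cap U:i\in I\}$. Let $I'$ be the support of $u$. By complementary slackness, $v(S_i\cap U)=1$ for $i\in I'$.

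Give each $x\in U$ a domain of size $\lceil K^{v_x}\rceil$, and each other center attribute a single value. Let $D$ be the product of these domains and $D_i$ its projection on $S_i$. Then $|D|\ge N$, and $K\le|D_i|=O(K)$ for $i\in I'$. Build the instance as follows.

- The center contains each point of $D$ independently with probability $N/|D|$.
- A satellite in $I'$ has $\lceil W\rceil$ tuples for each value in $D_i$.
- A satellite in $J$ has $N$ tuples, all with the only possible key value.
- Every other relation has one tuple for each key value that occurs in the center.

With high probability the center has between $N/2$ and $2N$ tuples. Then there are $O(N)$ tuples and $O(N^bW^c)=O(\mathrm{OUT})$ results.

Suppose a server sees at most $\Lambda=L_0/\kappa$ tuples in all, where $\kappa=C\log N$. Put $a=\lceil\Lambda/W\rceil$. Since $qW\le p$, we have $\Lambda/W=N/(\kappa qW)\ge1$, so $a\le2N/(\kappa qW)$.

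For $i\in I'$, record for each key value the fraction of its tuples that the server sees. These fractions sum to at most $a$. The number of available results is linear in the vector of fractions of each satellite. It is therefore maximized when the server sees exactly the tuples with keys in some set $A_i\subseteq D_i$ with $|A_i|\le a$.

Finner's inequality [5] states that, in a product space, events $E_i$ depending on the coordinates $S_i\cap U$ satisfy $\Pr[\bigcap E_i]\le\prod\Pr[E_i]^{u_i}$ for every fractional edge packing $u$. So the fraction of $D$ with all keys in the sets $A_i$ is at most
$$\Big(\frac aK\Big)^{\tau}\le\Big(\frac2{\kappa q}\Big)^\tau\le\frac2{\kappa qW}.$$
The expected number of center tuples among these points is thus at most $2a$. There are $N^{O(a)}$ choices of the sets $A_i$. By Chernoff and union bounds, with high probability no choice captures more than $C'a\log N$ center tuples, where $C'$ does not depend on $C$. Fix such an instance.

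Accounting also for the satellites in $J$, the fraction of all results that one server can emit is at most
$$\frac{C'a\log N}{N/2}\Big(\frac\Lambda N\Big)^{b-1}\le\frac{4C'\log N}{\kappa\,q^bW}=\frac{4C'}{Cp}.$$
For $C>4C'$, the $p$ servers miss some result. ∎

## 4 Acyclic Joins

We now turn to an arbitrary acyclic join with join tree $\mathcal T$. Through Lemma 1, each result assigns lengths to the links of $\mathcal T$. We cover the tree by balls, materialize the paths inside each ball, and combine them by a hierarchical join.

### 4.1 Covering a tree by balls

Suppose the links have nonnegative lengths. The *ball* of radius $r$ around a link consists of the nodes within distance $r$ of one of its endpoints. Given $d\ge0$, this ball has *price* $d+r$.

**Lemma 4.** *If the total length is at most $\Delta$, then for every $j\ge1$ the nodes can be covered by balls around distinct links with total price at most $(a_jd+\Delta)/j$.*

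*Proof.* For $j=1$, use one ball of radius $\Delta$. For $j\ge2$, we construct $j$ covers whose prices add up to at most $a_jd+\Delta$.

Let $\mathcal T_2$ be a path of maximum length that has at least one link. Every node is within half this length of its midpoint. So a single ball, around a link containing the midpoint, covers the tree. Use it for the first two covers, at a total price of $2d+\mathrm{length}(\mathcal T_2)$.

Now let $\mathcal T_i$ be a subtree with at most $a_i$ leaves. Choose at most $\gamma(a_i)$ of its links touching all its nodes, and assign each of its nodes to one chosen link that touches it. For each chosen link, take a longest path that starts at a node assigned to it and contains no other node of $\mathcal T_i$. Use the length of this path as the radius.

These balls cover $\mathcal T$, and they form cover number $i+1$. The paths are disjoint, because they start at different nodes of $\mathcal T_i$. Adding them to $\mathcal T_i$ gives a subtree $\mathcal T_{i+1}$ with at most $a_{i+1}$ leaves. The price of the cover is at most
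$$(a_{i+1}-a_i)\,d+\mathrm{length}(\mathcal T_{i+1})-\mathrm{length}(\mathcal T_i).$$
Summing over the covers proves the lemma. ∎

### 4.2 Algorithm

Remove the dangling tuples and compute $\mathrm{OUT}$. If $\mathrm{OUT}\le\mathrm{IN}$, run the Yannakakis algorithm. Otherwise put
$$L=\frac{\mathrm{IN}}p+\sqrt{\frac{\mathrm{OUT}}p}+L_j,\qquad d=\log\frac{\mathrm{IN}}L,\qquad\Delta=\log\frac{\mathrm{OUT}}{\mathrm{IN}},\qquad n=\log\mathrm{IN}+2m.$$
Again we may assume $d>0$. From $L\ge L_j$ we get
$$(a_jd+\Delta)/j\le\log p.\tag{10}$$

**Step (1): Making all branches light.** For each link and key value, count the results of the sub-join on either side that have this value. The value is *doubly heavy* if both counts exceed $L$.

Fix a link and keep only its doubly heavy values. Each side then has at most $\mathrm{OUT}/L\le pL$ results. Compute both sides with the Yannakakis algorithm and combine them by a binary join, all with load $O(L)$. Doing this for every link disposes of all results that contain a doubly heavy value.

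Root $\mathcal T$ arbitrarily and consider a remaining result. Call a link *heavy* if the count below it exceeds $L$. The link above a heavy link is heavy. If neither of two heavy links were above the other, their key values would be doubly heavy. So the heavy links form a path from the root to some node $e^*$.

The results with a given $e^*$ are those of a sub-instance, obtained by filtering tuples on the counts of their keys. There are $m$ such sub-instances. Fix one, remove its dangling tuples, and re-root the tree at $e^*$. Then:

> (∗) For each link and key value, the sub-join below the link has at most $L$ results with that value.

Apply Lemma 1 to this sub-instance.

**Step (2): Materializing paths.** For a path $\Pi$ in $\mathcal T$ and an integer $0\le r\le\log p+m-d$, let $R(\Pi,r)$ consist of the tuples of the join along $\Pi$ that have $h(\Pi)\le n+r$. It has at most $2^{n+r}=O(pL)$ tuples. A path tuple of probability $\pi$ belongs to $R(\Pi,r)$ only if $2^{-n-r}\le\pi$. Summing a geometric series for each tuple gives
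$$\sum_r 2^{-n-r}\,|R(\Pi,r)|\le2.\tag{11}$$

We build $R(\Pi,r)$ one node at a time. By monotonicity, every prefix also has $h\le n+r$. By (5), the permitted extensions of a prefix form an initial segment of the joining tuples, sorted by $h$. Find the length of this segment by predecessor search, make that many numbered copies of the prefix, and match each copy with the tuple of the same key value and rank. The load is $O(L)$. It suffices to do this for the largest $r$, since the other relations are subsets of that one.

**Step (3): Running the plans.** A *plan* is a list of triples $(s_i,B_i,r_i)$ such that:

- the $s_i$ are distinct links;
- $B_i$ is a subtree containing $s_i$, and the $B_i$ together contain all nodes;
- the $r_i$ are nonnegative integers with $\sum_i(d+r_i)\le\log p+m$.

For $e\in B_i$, let $\Pi_i(e)$ be the path to $e$ from the endpoint of $s_i$ on its side. A result $\omega$ *fits* the plan if $h_\omega(\Pi_i(e))\le n+r_i$ for all $i$ and all $e\in B_i$.

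**Lemma 5.** *Every result fits some plan.*

*Proof.* For this proof only, root the tree at a node maximizing $h_\omega(e)$, and let $n'\le n$ be the maximum. Give the link $s$ above a node $e$ the length $h_\omega(e)-h_\omega(s)\ge0$. By (4) and (5), the total length is $h_\omega(\mathcal V)-n'\le\Delta+n-n'$. Also by (5), every path has $h_\omega(\Pi)\le n'+\mathrm{length}(\Pi)$.

Shorten the links by $n-n'$ in total, or until all lengths are zero. Now the total length is at most $\Delta$, and $h_\omega(\Pi)\le n+\mathrm{length}(\Pi)$. Lemma 4 and (10) give a cover of price at most $\log p$. Take its balls as the $B_i$ and round the radii up. ∎

For each plan we form an auxiliary join. For every $i$, it has one attribute holding the key value of $s_i$, and one attribute for each $e\in B_i$ holding a tuple of $R(e)$. Different $i$ use different attributes. The relations are the $R(\Pi_i(e),r_i)$ for $e\in B_i$. Each consists of the key attribute and the attributes of the nodes on its path.

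This join is hierarchical, and every result that fits the plan gives one of its results. We compute it by the algorithm behind (3). The servers discard locally any combination that is not a result of $\mathcal Q$. To avoid repetitions, a result is emitted only under the first plan it fits, which its labels determine.

Let $M_i=\sum_{e\in B_i}|R(\Pi_i(e),r_i)|$. The plan receives
$$p'=\prod_i\big(1+\lfloor M_i/L\rfloor\big)$$
servers.

*Load of a plan.* Its input size is $\sum_iM_i\le mp'L$. Take any $x\ge1$ of the auxiliary relations with index $i$. Their paths form a subtree, and one of the paths contains the highest node of this subtree under the rooting at $e^*$. There are at most $M_i$ choices for the tuple on that path. Every other path leaves it downward, if at all. By (∗) and the absence of dangling tuples, each has at most $L$ completions.

These $x$ relations therefore have a join of size at most $M_iL^{x-1}$. Multiplying over $i$, any set $S$ of auxiliary relations has a join of size at most $p'L^{|S|}$. So (3) is $O(L)$. To meet the size assumption of (3), we can pad the input to $p'L$ tuples with dangling ones, since $L\ge p^\epsilon$ and, as shown next, $p'=O(p)$.

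*Number of servers.* There are $O(1)$ choices for the links and subtrees, so fix them and view $M_i$ as a function of $r_i$. Put $\phi_i(r)=2^{-r}+2^{-n-r}M_i(r)$. By (11), $\sum_r\phi_i(r)\le2+2m$. Since $L\le2^n$,
$$1+M_i(r)/L\le4^m\,2^{d+r}\phi_i(r).$$
The sum of $p'$ over all permitted radii is therefore at most
$$4^{m^2}\,2^mp\,\prod_i\sum_r\phi_i(r)=O(p).$$
Thus all plans can run side by side, with no logarithmic loss.

Finally, the allocation depends only on the $O(\log p)$ sizes $|R(\Pi,r)|$, which we broadcast. The inputs of all plans have total size $O(pL)$, so they can be copied and distributed with load $O(L)$. This completes the proof of the general bound.

**Theorem 3.** *Let $\mathrm{IN}\ge p^{1+\epsilon}$. For every acyclic join, every join tree and every $j\ge1$, a deterministic algorithm computes the join in $O(1)$ rounds with load $O\big(\frac{\mathrm{IN}}p+\sqrt{\frac{\mathrm{OUT}}p}+L_j\big)$, where $L_j$ is given by (2). The constants do not depend on $j$.*

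## 5 Undecidability for Depth-Two Joins

A function $g:2^B\to\mathbb R$ is *almost entropic* if it is a limit of joint entropy functions of finite random variables indexed by $B$. These functions form a closed convex cone [16]. Yashfe [15, Theorem 1] proved that no algorithm decides, given a finite set $B$ and an integer-valued $g$, whether $g$ is almost entropic.

**Theorem 4.** *The following problem is undecidable. The input is a depth-two join with edge cover number $\rho$, and rationals $\beta\ge\alpha>1$. The question is whether, for some $\delta>0$, an $O(1)$-round tuple-based algorithm, possibly randomized, has load $O(\mathrm{IN}/p^{1/\rho+\delta})$ for all $p$, on all instances with at most $\mathrm{IN}=p^\alpha$ tuples and at most $\mathrm{OUT}=p^\beta$ results.*

Let $g$ be integer-valued. We may assume $g(\emptyset)=0$ and $0\le g(S)\le g(B)$ for all $S$, since otherwise it is not almost entropic. With sums over all $S\subseteq B$, put
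$$k_S=g(B)-g(S)+2,\qquad K=\sum_Sk_S,\qquad\Delta=K+\binom{K+1}2+\sum_S\binom{k_S}2.$$
The join has three kinds of relations:

- a *root* $e_0=\{z,y_0\}\cup B$;
- for each $S\subseteq B$, a set $F_S$ of $k_S$ *leaves* $f=\{x_f,y_f\}$;
- for each $S\subseteq B$, a *hub* $c_S=\{z\}\cup S\cup\{x_f:f\in F_S\}$.

The hub $c_S$ is a child of the root, with key $zS:=\{z\}\cup S$, and its children are the leaves in $F_S$. The edge cover number is $\rho=K+1$. Set
$$n=\Delta+\rho+4,\qquad p=q^\rho,\qquad\mathrm{IN}=q^n,\qquad\mathrm{OUT}=q^{n+\Delta}.$$
So $\alpha=n/\rho$ and $\beta=(n+\Delta)/\rho$, and the worst-case bound is $q^{n-1}$.

We show that this bound can be beaten polynomially if and only if $g$ is *not* almost entropic. This proves Theorem 4. Below, $o(1)$ refers to $q\to\infty$.

### 5.1 A lower bound when $g$ is almost entropic

Fix a small rational $\eta>0$. We first turn $g$ into a relation, using the type-class construction of Chan and Yeung [4].

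Choose a finite joint distribution with rational probabilities whose entropies are within $\eta/2$ of $g$. Let $M$ be a large common multiple of the denominators of these probabilities and of $\eta$, and put $q=2^M$. Let $G$ be the set of length-$M$ sequences with exactly this empirical distribution, viewed as a relation on $B$. Its projection on $S$ is the set of sequences with the marginal distribution, so it has $q^{g(S)\pm\eta}$ elements. By permuting positions, all of these have equally many extensions in $G$.

**The instance.** Let $\bar n=n-2\eta$. Order the subsets of $B$ arbitrarily and put $w_S=\sum_{S'\le S}k_{S'}$.

- The root is $[q^{\bar n-k_\emptyset}]\times G\times[q^2]$, on the attributes $z,B,y_0$. It has $q^{\bar n\pm\eta}$ tuples. For each $S$, they are spread evenly over $q^{\bar n-k_S\pm\eta}$ values of $zS$.
- A leaf $f\in F_S$ is $[q^{\bar n-w_S}]\times[q^{w_S}]$, on the attributes $x_f,y_f$.
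- The hub $c_S$ has $q^{k_S}$ tuples for each value of $zS$. All their $x_f$-values are independent and uniform.

Since $k_S\ge2$ and $n\ge3K+5$, a repeated hub tuple has probability $O(q^{3K+\eta-\bar n})=o(1)$. Each root tuple extends to $q^{\sum_S(k_S+k_Sw_S)}=q^\Delta$ results. So for large $q$ there are at most $q^n$ tuples and at most $q^{n+\Delta}$ results.

Let $m_S=q^{\bar n-1-w_S}$. Consider a set $Z$ of values of $zS$, and for each $f\in F_S$ a set $A_f$ of $m_S$ values of $x_f$. The number of hub tuples with key in $Z$ and all $x_f\in A_f$ is binomial with mean $|Z|$. For each size of $Z$ there are $q^{O(|Z|+m_S)}$ choices of the sets. By Chernoff and union bounds, with high probability this number is always at most
$$\lambda\,(|Z|+m_S),\qquad\text{where }\lambda=O(\log q).\tag{12}$$
Fix an instance with this property and no repeated tuples.

**What one server can emit.** Let a server see all hub tuples, and at most $q^{\bar n-1}$ tuples of every other relation. By the linearity argument in Theorem 2, we may assume that it sees, in each leaf $f\in F_S$, exactly the tuples with $x_f$ in a set $A_f$ of size $m_S$.

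For a value $\xi$ of $zS$, let $\phi_S(\xi)$ be the fraction of its hub tuples with all $x_f\in A_f$. The fraction of all results available to the server is
$$\mathbb E_{t}\Big[\mathbf 1[t\text{ is seen}]\prod_S\phi_S(t)\Big],\tag{13}$$
where $t$ is a uniform root tuple and $\phi_S(t)$ refers to its value on $zS$.

Call $\xi$ *rich* if $\phi_S(\xi)>2\lambda q^{-k_S}$. Apply (12) to the set $Z$ of rich values. This gives $|Z|\le m_S$, and then $\sum_{\xi\in Z}\phi_S(\xi)\le2\lambda m_Sq^{-k_S}$. Hence
$$\mathbb E_t\big[\phi_S(t)\cdot\mathbf 1[t\text{ is rich for }S]\big]\le2\lambda\,q^{-1-w_S+\eta}.$$

Split (13) according to the last $S$ for which $t$ is rich.

- Tuples that are rich for no $S$ contribute at most $q^{-1+\eta}\cdot q^{-K+o(1)}$, since the server sees at most a $q^{-1+\eta}$ fraction of the root.
- Tuples whose last rich set is $S$ contribute at most $q^{-1-w_S+\eta+o(1)}\cdot q^{-(K-w_S)+o(1)}$. Here we bound the earlier factors by $1$ and use that the later ones are not rich.

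So (13) is at most $q^{-\rho+\eta+o(1)}$.

Suppose every server sees at most $q^{\bar n-1-2\eta}$ tuples. Merge the servers into $q^{\rho-2\eta}$ groups of size $q^{2\eta}$. The bound above applies to each group, so together they emit only a $q^{-\eta+o(1)}$ fraction of the results. The load is therefore $\Omega(q^{n-1-4\eta})$ for infinitely many $q$. Since $\eta$ can be arbitrarily small, no $\delta>0$ works.

### 5.2 An algorithm when $g$ is not almost entropic

Let $\eta\le1/(3\rho)$ be a small positive constant. Put $d=1+\eta$, $\ell=n-d$ and $\theta=\rho\eta$, so that $\rho d-\theta=\rho$. We will achieve load $q^{\ell+o(1)}$.

Remove the dangling tuples and apply Lemma 1. Classify the results by the integer parts of $h_\omega(X)$, for all sets $X$ contained in a relation. There are $q^{o(1)}$ classes. Each is the result set of a sub-instance, obtained by filtering tuples on their labels.

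Fix a class, and write $h$ for its values *converted to base $q$*. Up to $o(1)$, we have $h(e)\le n$, $h(\mathcal V)\le n+\Delta$, and identity (5).

If a link $s$ separates $e$ from $e'$, conditional independence gives $h(s)\ge h(e)+h(e')-h(\mathcal V)-o(1)$. By the choice of $n$,
$$h(e),\,h(e')\ge\ell\quad\Longrightarrow\quad h(s)\ge\rho.\tag{14}$$

**The routine.** We give exponents $v$, of total at most $\rho+o(1)$, to some of the attributes $z$ and $x_f$, and to tuple identifiers. An exponent $v_x$ means share $\lceil q^{v_x}\rceil$, and each server handles $q^{o(1)}$ cells. Each relation is sent to all cells consistent with its hash values, either alone or after being joined with a neighbor.

Let $A$ be such a relation or pair. Suppose that $h(A)-v(A)\le\ell+o(1)$, and that $h(x)\ge\rho$ for each hashed attribute $x$ other than an identifier. Then $A$ has at most $q^{\ell+\rho+o(1)}$ tuples, so it can be computed with load $q^{\ell+o(1)}$. By the counting rule, at most $q^{\ell+o(1)}$ of them share a value of a hashed attribute. Lemma 2 now bounds the load of sending $A$ by $q^{\ell+o(1)}$.

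**Case (1): The root has at most $q^{n-\theta}$ tuples, or some leaf has $h(f)\le n-\theta$.** Send every relation alone, with the following exponents.

- The root identifier gets $\max\{0,\log_q|R(e_0)|-\ell\}$, which by Lemma 2 suffices for the root.
- A leaf $f$ gets $v_f=\max\{0,h(f)-\ell\}$. This goes on $x_f$ if its hub has $h(c_S)\ge\ell$, which (14) permits. Otherwise it goes on the leaf's identifier.
- A hub with $h(c_S)\ge\ell$ gets $\max\{0,d-\sum_{f\in F_S}v_f\}$ on its identifier.

Up to $o(1)$, the root uses at most $d$ and the branch of $S$ at most $k_Sd$. As $k_S\ge2$, the assumption of this case saves $\theta$ in one of these. So the total is at most $\rho+o(1)$.

From now on Case (1) does not apply. Then the root and all leaves have $h\ge n-\theta-o(1)$, and (14) lets us hash $z$ and every $x_f$. Put
$$u_S=h(c_S)-h(zS),\qquad u_f=h(f)-h(x_f).$$

**Case (2): Some $S$ has $u_S\le k_Sd-\theta$.** Give $d$ to each $x_f$ and $d-\theta$ to $z$. Send the root joined with $c_S$, and everything else alone. For the pair,
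$$h(A)-v(A)\le n+u_S-(k_S+1)d+\theta+o(1)\le\ell+o(1).$$

**Case (3): There is a nonempty set $F$ of leaves such that, for all $S$ and all $f\in F\cap F_S$,**
$$h(c_S)+u_f\le n+\big(|F|+|F_S\setminus F|\big)d-\theta.\tag{15}$$
Give $d$ to each $x_f$ with $f\notin F$, and $(|F|+1)d-\theta\ge d$ to $z$. Send each leaf of $F$ joined with its hub, and everything else alone. For these pairs, (15) is the required condition.

**One of the cases applies.** Suppose none does. Start with $F$ equal to the set of all leaves, and repeatedly remove a leaf that violates (15). Over these removals, $|F|$ sums to $\binom{K+1}2$ and $|F_S\setminus F|$ sums to $\sum_S\binom{k_S}2$. So, for large $q$,
$$\sum_fu_f\ge\Delta-K+\sum_Sk_S\big(n-h(c_S)\big)-O(\eta).$$
By (5), $h(e_0)+\sum_Su_S+\sum_fu_f\le n+\Delta+o(1)$. Since $h(e_0)\ge n-O(\eta)$, we obtain
$$\sum_S(u_S-k_S)+\sum_Sk_S\big(n-h(c_S)\big)\le O(\eta).$$
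Every term on the left is at least $-O(\eta)$, because Case (2) fails and $h(c_S)\le n+o(1)$. Hence every term is $\pm O(\eta)$, and
$$h(zS)=h(c_S)-u_S=n-k_S\pm O(\eta)\qquad\text{for all }S\subseteq B.$$

Draw a uniform tuple from the root relation of the class, which has more than $q^{n-\theta}$ tuples. By the counting rule, $zS$ takes at most $q^{h(zS)+o(1)}$ values, each in at most $q^{n-h(zS)+o(1)}$ tuples. Its entropy in base $q$ is thus $H(zS)=h(zS)\pm O(\eta)$. Therefore
$$H(S\mid z)=k_\emptyset-k_S\pm O(\eta)=g(S)\pm O(\eta).$$

The function $S\mapsto H(S\mid z)$ is a nonnegative combination of entropy functions, so it is almost entropic. But $g$ has positive distance from that closed cone, and the constants in $O(\eta)$ depend only on the join. For small enough $\eta$, this is a contradiction.

Every class is thus computed with load $q^{n-1-\eta+o(1)}$, and $\delta=\eta/(2\rho)$ works. This completes the proof of Theorem 4. ∎

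**Remarks.**

1. No procedure can turn every acyclic join and every $\alpha,\beta$ into a finite min–max expression of rational linear programs that equals the optimal load exponent. Comparing its value with $\alpha-1/\rho$ would decide the problem of Theorem 4. For star joins, $L_{\rm star}$ gives such an expression, so depth two is the first depth at which this fails.
2. We do not claim that Theorem 3 is output-optimal for every join. Theorem 4 also leaves open whether a single algorithm can be output-optimal on all acyclic joins without an effective formula for its load.

## References

[1] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.

[2] F. N. Afrati, J. D. Ullman. Optimizing multiway joins in a map-reduce environment. IEEE TKDE, 2011.

[3] P. Beame, P. Koutris, D. Suciu. Skew in parallel query processing. PODS 2014.

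[4] T. H. Chan, R. W. Yeung. On a relation between information inequalities and group theory. IEEE Trans. Inf. Theory, 2002.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Annals of Probability, 1992.

[6] S. Frisk, A. Fan, P. Koutris. κ-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.

[7] X. Hu. Cover or pack: New upper and lower bounds for massively parallel joins. PODS 2021.

[8] X. Hu, Y. Tao. Parallel acyclic joins: Optimal algorithms and cyclicity separation. J. ACM, 2024.

[9] X. Hu, Y. Tao, K. Yi. Output-optimal parallel algorithms for similarity joins. PODS 2017.

[10] X. Hu, K. Yi. Instance and output optimal parallel algorithms for acyclic joins. PODS 2019. arXiv:1903.09717.

[11] X. Hu, K. Yi. Parallel algorithms for sparse matrix multiplication and join-aggregate queries. PODS 2020.

[12] P. Koutris, P. Beame, D. Suciu. Worst-case optimal algorithms for parallel query processing. ICDT 2016.

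[13] Y. Tao. Parallel acyclic joins with canonical edge covers. ICDT 2022. arXiv:2201.03832.

[14] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

[15] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

[16] Z. Zhang, R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. IEEE Trans. Inf. Theory, 1997.

[17] H. Zhao, S. Deep, S. Frisk, P. Koutris. Output-sensitive entropic inequalities and algorithms. arXiv:2612.19349, 2026.
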